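\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cl}{\mathop{\bf cl}}
\newcommand{\Tr}{\mathop{\bf Tr}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\LARGE \bf
A short proof of the gramian closure lemma for stable systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the key lemma in the primal approach to robustness of You, Gattami, and Doyle.
The lemma concerns a Schur stable, finite dimensional, discrete time LTI system started at rest.
It says that every positive semidefinite solution of a Lyapunov type equation is a limit of state-input gramians, and that the inputs can be taken finitely supported, with exactly the prescribed input gramian.
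We obtain such an input from one formula, by listing the orbits of an orthonormal basis under a unitary matrix, and we verify it with one estimate.
The rank one decomposition, the sinusoids, the waiting times, and the induction of the original proof are not needed.
The argument also gives an explicit error bound, inversely proportional to the length of the input, and a real input when the data are real.
\end{abstract}

\section{Introduction}
Many tests of robust stability and performance are linear matrix inequalities (LMIs), the basic example being the Kalman--Yakubovich--Popov (KYP) lemma \cite{rantzer}.
Their duals are semidefinite programs (SDPs) \cite{bv}, and in $\mathcal{H}_{\infty}$ analysis the dual variable can be read as a joint covariance of the state and the disturbance \cite{gb,yg}.

You, Gattami, and Doyle \cite{ygd} took this variable as the starting point of robustness analysis; see also the thesis \cite{you}.
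Their approach rests on one lemma, which identifies the closure of the set of gramians of a stable linear time invariant (LTI) system with an SDP representable cone.
To prove it, they split a matrix of the cone into rank one matrices of the cone, following \cite{rantzer,yg}.
They approximate each piece by a truncated sinusoid, and then join the sinusoids by induction, waiting after each one until the state has nearly died out.
They ask for a simpler argument.
We know of none in the literature, so their proof is our point of comparison.

This paper proves the lemma in full, including the finite support and the exact input gramian, with no controllability assumption.
We write down a pair of signals whose gramian is {\it exactly} the given matrix, and which obeys the dynamics except at a fixed number of instants.
By stability, these few violations have a vanishing effect as the signals are made longer.

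Several ingredients are borrowed.
The unitary matrix comes from Rantzer's proof of the KYP lemma \cite{rantzer}, and is obtained just as in \cite[Lemma 2]{yg}.
Truncating a persistent signal after $N$ steps and scaling it by $1/\sqrt{N}$ is classical, and is done in \cite{ygd}.
Adding quadratic quantities by placing signals in disjoint time intervals is familiar from \cite{mt,shamma}, and a related device realizes matrix valued inputs in experiment design \cite[Section 6.5.3]{wsj}.
In continuous time, Vladu, Megretski, and Rantzer \cite{vmr} decompose positive semidefinite matrix trajectories into several vector trajectories without using frequencies.
Our contribution consists of two observations: the unitary matrix need not be diagonalized, and the pieces need not be separated or analyzed one at a time.

\subsection{Notation}
We write $\mathbb{H}^n$ for the $n \times n$ Hermitian matrices and $\mathbb{H}^n_+$ for the positive semidefinite ones.
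The conjugate transpose of $A$ is $A^*$, and its spectral radius is $\rho(A)$.
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the induced norm of a matrix.
The Frobenius norm is $\|\cdot\|_F$, so that $\|uv^*\|_F = \|u\|\|v\|$ for vectors $u,v$.
Bold lower case letters are sequences indexed by $k \geq 0$, on which matrices act term by term.
The square summable sequences form the space $l_2$, and $\|\mathbf{u}\|_1 = \sum_k \|u_k\|$.

\section{Gramians and the semidefinite cone}
We keep the setting of \cite{ygd}.
The gramian of $\mathbf{u} \in l_2$ is
\[
\Lambda(\mathbf{u}) = \sum_{k=0}^{\infty} u_ku_k^*,
\]
and $\Lambda(\mathbf{u},\mathbf{v})$ is the gramian of $\mathbf{u}$ stacked on top of $\mathbf{v}$.

Throughout, $A \in \mathbb{C}^{n\times n}$ satisfies $\rho(A) < 1$, $B \in \mathbb{C}^{n \times m}$ is arbitrary, and $d = n+m$.
The powers of $A$ decay geometrically, so
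\[
\kappa := \sum_{k=0}^{\infty}\|A^k\| < \infty.
\]
For $\mathbf{w} \in l_2$, let $\mathbf{x} = \mathbf{Mw} \in l_2$ be the solution of
\begin{equation}
x_{k+1} = Ax_k + Bw_k, \qquad x_0 = 0.
\label{eq:state}
\end{equation}
A matrix $V \in \mathbb{H}^d$ is always partitioned as
\[
V = \begin{bmatrix} X & R\\ R^* & W\end{bmatrix}, \qquad X \in \mathbb{H}^n,\ W \in \mathbb{H}^m.
\]
The two sets to be compared are
\begin{align*}
\mathcal{S} &:= \{\Lambda(\mathbf{Mw},\mathbf{w}) : \mathbf{w} \in l_2\},\\
\mathcal{C} &:= \left\{V \in \mathbb{H}^d_+ : \begin{bmatrix} A & B\end{bmatrix} V \begin{bmatrix} A & B\end{bmatrix}^* = X\right\}.
\end{align*}
The set $\mathcal{C}$ is a closed convex cone.
We first recall the easy inclusion, with its proof from \cite{ygd}.

\begin{proposition}
$\mathcal{S} \subset \mathcal{C}$.
\label{prop:easy}
\end{proposition}
\begin{proof}
Let $\mathbf{x} = \mathbf{Mw}$ and $V = \Lambda(\mathbf{x},\mathbf{w}) \in \mathbb{H}^d_+$.
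By \eqref{eq:state},
\[
\begin{bmatrix} A & B\end{bmatrix} V \begin{bmatrix} A & B\end{bmatrix}^* = \sum_{k=0}^{\infty} x_{k+1}x_{k+1}^*,
\]
and this sum equals $X$ because $x_0 = 0$.
\end{proof}

The inclusion can be strict, as a variant of \cite[Example 1]{ygd} shows.

\begin{example}
Take the unit delay $A = 0$, $B = 1$, and let $V \in \mathcal{C}$ be the $2 \times 2$ matrix of ones.
A trajectory with gramian $V$ would have $\sum_k |x_k - w_k|^2 = 0$.
Then $x_{k+1} = x_k$ and $x_0 = 0$, so $\mathbf{x} = \mathbf{w} = 0$, which is absurd.
Hence $V \notin \mathcal{S}$.
However, the input equal to $1/\sqrt{N}$ for $N$ steps and to zero afterwards reproduces the diagonal of $V$, and gives $1 - 1/N$ off the diagonal.
\end{example}

The main result says that such an approximation is always possible.
Its first assertion is \cite[Lemma 1]{ygd}.
The other two come from our proof, which is given in full in the appendix.

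\begin{lemma}
Let $\rho(A) < 1$ and $V \in \mathcal{C}$.
For every $\varepsilon > 0$, some finitely supported input $\mathbf{w}$ satisfies
\[
\|\Lambda(\mathbf{Mw},\mathbf{w}) - V\|_F < \varepsilon, \qquad \Lambda(\mathbf{w}) = W.
\]
More precisely, for every integer $N \geq 1$ there is an input with $w_k = 0$ for $k \geq dN$, $\Lambda(\mathbf{w}) = W$, and
\begin{equation}
\|\Lambda(\mathbf{Mw},\mathbf{w}) - V\|_F \leq \frac{4d\kappa(1+d\kappa)\|V\|}{N}.
\label{eq:rate}
\end{equation}
If $A$, $B$, and $V$ are real, this input can be taken real.
\label{lem:main}
\end{lemma}

The description of the closure, \cite[Lemma 2]{ygd}, follows.

\begin{lemma}
If $\rho(A) < 1$, then $\cl \mathcal{S} = \mathcal{C}$.
\label{lem:closure}
\end{lemma}
\begin{proof}
Proposition \ref{prop:easy} and Lemma \ref{lem:main} give $\mathcal{S} \subset \mathcal{C} \subset \cl\mathcal{S}$, and $\mathcal{C}$ is closed.
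\end{proof}

\section{$\mathcal{H}_{\infty}$ analysis with constrained disturbances}
The equality $\Lambda(\mathbf{w}) = W$ matters in applications, because it preserves any constraint on the gramian of the disturbance.
The following statement summarizes how it is used in \cite[Sections III and IV]{ygd}.

\begin{corollary}
Let $\rho(A) < 1$, let $\mathcal{K} \subset \mathbb{H}^m_+$ be any nonempty set, and let $\varphi : \mathbb{H}^d \rightarrow \mathbb{R}$ be continuous.
Then
\[
\sup_{\mathbf{w} \in l_2,\ \Lambda(\mathbf{w}) \in \mathcal{K}} \varphi(\Lambda(\mathbf{Mw},\mathbf{w}))
= \sup_{V \in \mathcal{C},\ W \in \mathcal{K}} \varphi(V).
\]
\end{corollary}
\begin{proof}
By Proposition \ref{prop:easy}, the left side is at most the right side.
By Lemma \ref{lem:main}, every $V$ feasible on the right is a limit of gramians generated by inputs feasible on the left.
\end{proof}

For $\varphi(V) = \Tr\left(\begin{bmatrix} C & D\end{bmatrix} V \begin{bmatrix} C & D\end{bmatrix}^*\right)$, the left side is the worst case energy of the output $C\mathbf{x} + D\mathbf{w}$.
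The right side is then an SDP whenever $\mathcal{K}$ is defined by LMIs.
The constraint $\Tr W = 1$ gives the squared $\mathcal{H}_{\infty}$ norm.

\section{Conclusion}
For a Schur stable system, the gramian closure lemma follows from three elementary facts: two factors of the same size of a positive semidefinite matrix differ by a unitary matrix, a unitary matrix preserves orthonormal bases, and $\sum_k \|A^k\|$ is finite.
This answers the request in \cite{ygd} for a simpler proof, and gives a direct recipe for turning an SDP solution into a nearly worst case disturbance.

\section{Appendix: Proof of the main result}

\subsection{A preliminary from linear algebra}
We need one standard fact, used for the KYP lemma in \cite{rantzer}.
We include the usual proof.

\begin{lemma}
If $P,Q \in \mathbb{C}^{n \times d}$ and $PP^* = QQ^*$, then $Q = PU$ for some unitary $U$.
If $P$ and $Q$ are real, $U$ can be taken real.
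\label{lem:unitary}
\end{lemma}
\begin{proof}
Since $\|P^*v\| = \|Q^*v\|$ for all $v$, the map $P^*v \mapsto Q^*v$ is a well defined linear isometry between two subspaces of $\mathbb{C}^d$.
Extend it to a unitary matrix $U^*$ by matching orthonormal bases of their orthogonal complements.
Then $U^*P^* = Q^*$.
The same argument applies in $\mathbb{R}^d$.
\end{proof}

\subsection{Main result}
The idea is to factor $V = ZZ^*$ and to look for the state and the input in the form $Z\mathbf{h}$.
This pair has gramian $V$ if $\Lambda(\mathbf{h}) = I$, and it obeys the dynamics as long as $\mathbf{h}$ follows an orbit of a certain unitary matrix.
So we let $\mathbf{h}$ follow the orbit of each basis vector in turn.
We now prove Lemma \ref{lem:main}.

\begin{proof}
Write $Z = V^{1/2} = \begin{bmatrix} F\\ G\end{bmatrix}$, where $F$ has $n$ rows.
The equation defining $\mathcal{C}$ reads $(AF+BG)(AF+BG)^* = FF^*$.
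By Lemma \ref{lem:unitary}, there is a unitary $U$ with
\begin{equation}
AF + BG = FU.
\label{eq:U}
\end{equation}

{\it The input.}
Let $e_1,\dots,e_d$ be the standard basis of $\mathbb{C}^d$.
Let $\mathbf{h}$ consist of $d$ blocks of length $N$, followed by zeros:
\begin{multline*}
\mathbf{h} = \frac{1}{\sqrt{N}}\big(e_1, Ue_1, \dots, U^{N-1}e_1,\ \dots,\\
e_d, Ue_d, \dots, U^{N-1}e_d,\ 0, 0, \dots\big).
\end{multline*}
Summing over the blocks first, we find
\begin{equation}
\Lambda(\mathbf{h}) = \frac{1}{N}\sum_{k=0}^{N-1} U^k \Big(\sum_{i=1}^{d} e_ie_i^*\Big) (U^k)^* = I.
\label{eq:identity}
\end{equation}
Set $\mathbf{w} = G\mathbf{h}$.
Then $w_k = 0$ for $k \geq dN$, and
\[
\Lambda(F\mathbf{h},\mathbf{w}) = Z\Lambda(\mathbf{h})Z^* = V.
\]
In particular, $\Lambda(\mathbf{w}) = W$.

{\it The error.}
It remains to compare $F\mathbf{h}$ with the true state.
Let $\mathbf{y} = \mathbf{Mw} - F\mathbf{h}$, and put $y_{-1} = 0$, $h_{-1} = 0$.
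By \eqref{eq:state} and \eqref{eq:U}, for all $k \geq 0$,
\[
y_k = Ay_{k-1} + Fr_k, \qquad r_k := Uh_{k-1} - h_k.
\]
The residual $r_k$ vanishes except at $k = 0, N, \dots, dN$.
Each block contributes to it one vector of norm $1/\sqrt{N}$ on starting and one on ending, so $\|\mathbf{r}\|_1 \leq 2d/\sqrt{N}$.
Since $y_k = \sum_{j=0}^{k} A^{k-j}Fr_j$ and $\|F\| \leq \|Z\|$,
\begin{equation}
\|\mathbf{y}\|_1 \leq \kappa\|F\|\|\mathbf{r}\|_1 \leq 2d\kappa c, \qquad c := \frac{\|Z\|}{\sqrt{N}}.
\label{eq:transient}
\end{equation}
The true state-input vector at time $k$ is $a_k + b_k$, where $a_k = Zh_k$ and $b_k = \begin{bmatrix} y_k\\ 0\end{bmatrix}$.
We have $\sum_k a_ka_k^* = V$ and $\|a_k\| \leq c$, and therefore
\begin{align*}
\|\Lambda(\mathbf{Mw},\mathbf{w}) - V\|_F
&\leq \sum_{k} \|a_kb_k^* + b_ka_k^* + b_kb_k^*\|_F\\
&\leq 2c\|\mathbf{y}\|_1 + \|\mathbf{y}\|_1^2\\
&\leq 4d\kappa(1+d\kappa)c^2.
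\end{align*}
As $c^2 = \|V\|/N$, this is \eqref{eq:rate}, and the bound is below $\varepsilon$ for large $N$.
If $A$, $B$, and $V$ are real, then $Z$ is real and $U$ can be taken real, so $\mathbf{w}$ is real.
\end{proof}

\subsection{Relation to the original proof}
This proof and the one in \cite{ygd} share Lemma \ref{lem:unitary}, the finiteness of $\kappa$, and the expansion of $(a+b)(a+b)^*$.
The remaining steps of \cite{ygd} are replaced by \eqref{eq:identity} and \eqref{eq:transient}.

Identity \eqref{eq:identity} holds for every orthonormal basis.
For a basis of eigenvectors of $U$, the blocks of $\mathbf{w}$ are the truncated complex sinusoids of \cite{ygd}, and each block of $Z\mathbf{h}$ has a gramian of rank at most one in $\mathcal{C}$.
But only the sum over the blocks matters.
This removes the diagonalization of $U$, the rank one decomposition of $\mathcal{C}$, and the separate treatment of the rank one case.
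It is also the reason why real data give real inputs.

Estimate \eqref{eq:transient} treats the initial transient, all the junctions, and the final tail together, as the response to at most $d+1$ small impulses.
It does not matter whether these responses overlap.
This removes the tail truncation lemma, the waiting times between blocks, and the induction with its successive choices of tolerances.
The only parameter left is $N$.

\end{document}
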